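\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hist}{\mathcal{H}_{t-1}}
\newcommand{\sregret}{{\rm SRegret}}
\newcommand{\sts}{\psi_D^{\rm STS}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}{Example}

\title{A Short Analysis of Satisficing in the Infinite-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Russo and Van Roy bound the discounted regret of satisficing Thompson sampling in the infinite-armed bandit by first bounding a mutual information and an information ratio. We give a short, self-contained proof of all three bounds. It rests on one inequality, which compares the regret attributed to an arm with the change in the square root of that arm's posterior probability of being the target. The regret bound then follows by telescoping, with no need to count the arms that have been tried. The resulting bound has no logarithmic factors and matches the known lower bound up to a universal constant.
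\end{abstract}

\section{Introduction}

An agent with infinitely many alternatives and limited patience must settle for one that is good enough. When feedback is noisy, even recognizing such an alternative takes time. The following example isolates this difficulty.

\begin{example}{\bf (Infinite-Armed Bandit With Noise)}\label{ex:main}
Arms $1,2,\ldots$ have iid mean rewards $\theta_1,\theta_2,\ldots$, and $R^*$ is the largest point in the support of their common law. Playing an arm yields a noisy reward in $[0,1]$. Given a tolerance $D\geq 0$, call arm $a$ satisfactory if $\theta_a\geq R^*-D$, and suppose this has prior probability $\delta>0$. The agent aims to learn the first satisfactory arm,
\[
\tilde A=\min\{a:\theta_a\geq R^*-D\}.
\]
\end{example}

{\it Satisficing Thompson sampling} (STS), denoted $\sts$, draws each action from the posterior distribution of $\tilde A$. The main guarantee for this algorithm is due to Russo and Van Roy \cite[Theorem 4]{RV22}. For a discount factor $\alpha$, put $L=\log\frac{1}{1-\alpha^2}$. In the notation recalled in Section \ref{sec:formulation}, their theorem asserts that
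\begin{align}
I(\tilde A;\theta)&\leq 1+\log(1/\delta), \label{eq:rv1}\\
\Gamma(\tilde A,\sts)&\leq 6+(4+2L)/\delta, \label{eq:rv2}\\
\sregret(\alpha,\sts,D)&\leq\min\left\{\sqrt{\frac{\big(6+(4+2L)/\delta\big)\big(1+\log(1/\delta)\big)}{1-\alpha^2}},\ \frac{1}{1-\alpha}\right\}. \label{eq:rv3}
\end{align}
This is the theorem we reprove.

In \cite{RV22}, the square-root bound in \eqref{eq:rv3} is deduced from \eqref{eq:rv1} and \eqref{eq:rv2} through a general regret bound, Theorem 1 of that paper. That bound is already a direct consequence of Cauchy--Schwarz and the chain rule for mutual information, and we neither use it nor claim to shorten it. The work lies in \eqref{eq:rv2}. Its proof derives separate information estimates for tested and untested arms and combines them by cases. It then bounds the number of tested arms by a stopping-time argument, and estimates the series $\sum_t\alpha^{2t}\log t$ by a numerically evaluated integral.

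\subsection{Our Contributions.}

We prove \eqref{eq:rv1}--\eqref{eq:rv3} using one lemma, which treats all arms alike.

For regret, the lemma gives a telescoping sum, and hence the bound
\[
\sqrt{\frac{2}{1-\alpha^2}}\;\sum_a\sqrt{\Prob(\tilde A=a)}
\]
for any prior and any target $\tilde A$ determined by $\theta$. In Example \ref{ex:main} the sum is a geometric series, at most $2/\sqrt\delta$. This argument uses no information theory and never asks which arms have been tested. It also removes both logarithms from \eqref{eq:rv3}.

For the information ratio, the same lemma gives $\Gamma\leq(3+L)/\delta$. Here we do need to know how far the algorithm has explored. Each action has the same geometric marginal law as $\tilde A$, and this gives a one-line estimate that is linear in $t$. It replaces both the stopping-time argument and the logarithmic series.

\subsection{Alternative approaches.}

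A version of \eqref{eq:rv1}--\eqref{eq:rv3} first appeared in work of Russo, Tse and Van Roy \cite{RTV17}, which builds on the information-ratio method of \cite{RV16}. We know of no later simplification of its proof. We take the regret decomposition \eqref{eq:decomp} from \cite{RV16}. From \cite{RV22} we keep the entropy calculation for \eqref{eq:rv1} and, for \eqref{eq:rv2} only, the idea of grouping unexplored arms together.

The square-root potential is borrowed from Lattimore and Szepesv\'ari \cite{LS19}, who use it to bound the Bayesian regret of Thompson sampling by $\sqrt{2KT}$ with $K$ arms and $T$ periods. Our Lemma \ref{lem:step} is an arm-by-arm form of their one-step estimate. Our Theorem \ref{thm:general} adapts their argument by using the initial value of the potential in place of $\sqrt K$, which is what admits infinitely many arms. Zimmert and Lattimore \cite{ZL19} connect such potentials with mirror descent, and Bubeck and Sellke \cite{BS19} use them to obtain prior-dependent bounds for finitely many arms.

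A different approach to problems with many good arms runs a finite-armed algorithm on a random subset of them \cite{ZN20,HCMC21}. Ji, Di, Zhao and Gu \cite{JDZG} recently removed the logarithmic factors from that approach when a known fraction of the arms is optimal. These results concern other algorithms and give no bound for STS. None of the results cited in this paper is needed for our proof.

\section{Problem Formulation.}\label{sec:formulation}

Let $\theta=(\theta_a)_{a\geq1}$ be a random sequence in $[0,1]$. In period $t=0,1,\ldots$, the agent plays an arm $A_t$ and observes a reward $R_t\in[0,1]$. The history before that period is $\hist=(A_0,R_0,\ldots,A_{t-1},R_{t-1})$. Given $\theta$, $\hist$ and $A_t=a$, the reward has mean $\theta_a$, and its law depends only on $a$ and $\theta_a$. We write $\E_t$ and $\Prob_t$ for expectation and probability given $\hist$.

A {\it target} $\tilde A$ is an arm determined by $\theta$. STS with respect to $\tilde A$ draws $A_t$ using fresh randomness, so that
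\[
\Prob_t(A_t=a\mid\theta)=\Prob_t(\tilde A=a).
\]
Russo and Van Roy also describe an implementation that opens untested arms one after another. Appendix \ref{app:seq} shows that it satisfies the same bounds.

Fix $\alpha\in[0,1)$ and let $\Delta_t=\E[\theta_{\tilde A}-R_t]$. Following \cite{RV22}, the satisficing regret and the information ratio of a policy $\psi$ are
\begin{align*}
\sregret(\alpha,\psi,D)&=\sum_{t=0}^\infty\alpha^t\,\E[R^*-D-R_t],\\
\Gamma(\tilde A,\psi)&=(1-\alpha^2)\sum_{t=0}^\infty\alpha^{2t}\,\frac{\Delta_t^2}{I(\tilde A;(A_t,R_t)\mid\hist)}.
\end{align*}
Here $I$ denotes mutual information, logarithms are natural, and $0/0=0$.

\subsection*{Additional Notation.}

For each arm $a$, define
\[
p_{t,a}=\Prob_t(\tilde A=a),\qquad
c_{t,a}=\E_t\big[(\one\{\tilde A=a\}-p_{t,a})\,\theta_a\big],\qquad
h_{t,a}=\E_t\big[(\sqrt{p_{t+1,a}}-\sqrt{p_{t,a}})^2\big].
\]
Note that $\E_t[p_{t+1,a}]=p_{t,a}$ and $|c_{t,a}|\leq p_{t,a}$. Under STS we have $\E_t[R_t]=\sum_a p_{t,a}\E_t[\theta_a]$, and therefore
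\begin{equation}\label{eq:decomp}
\Delta_t=\E\sum_a c_{t,a}.
\end{equation}
Thus $c_{t,a}$ is the share of regret attributed to arm $a$, while $h_{t,a}$ measures how much one observation moves the agent's belief that $a$ is the target.

\section{A General Regret Bound.}

In this section the prior and the target are arbitrary, and actions are chosen by STS. The first subsection compares $c_{t,a}$ with $h_{t,a}$, and the second sums the comparison over arms and periods.

\subsection{A One-Step Inequality.}

\begin{lemma}\label{lem:step}
For all $t$ and $a$, $\;c_{t,a}^2\leq h_{t,a}$ almost surely.
\end{lemma}

\begin{proof}
Write $p=p_{t,a}$ and $p'=p_{t+1,a}$. We may assume $p>0$, since otherwise $c_{t,a}=0$. Let $\E_t^a=\E_t[\,\cdot\mid A_t=a]$. Conditioning on $A_t$ does not change the posterior of $\theta$, and $(A_t,R_t)$ is part of $\mathcal H_t$. By the tower property, $\E_t^a[p']=p$ and
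\[
c_{t,a}=\E_t^a\big[(\one\{\tilde A=a\}-p)(R_t-\tfrac12)\big]=\E_t^a\big[(p'-p)(R_t-\tfrac12)\big].
\]
Factor $p'-p$ as a difference of squares. Since $|R_t-\frac12|\leq\frac12$, Cauchy--Schwarz gives
\begin{equation}\label{eq:step}
c_{t,a}^2\leq\tfrac14\,\E_t^a\big[(\sqrt{p'}+\sqrt p)^2\big]\;\E_t^a\big[(\sqrt{p'}-\sqrt p)^2\big]\leq p\,\E_t^a\big[(\sqrt{p'}-\sqrt p)^2\big],
\end{equation}
where the second step uses $(\sqrt{p'}+\sqrt p)^2\leq2p'+2p$. The right side is at most $h_{t,a}$ because $p=\Prob_t(A_t=a)$.
\end{proof}

\subsection{Summing Over Arms and Periods.}

\begin{thm}\label{thm:general}
Under STS with respect to any target $\tilde A$,
\[
\sum_{t=0}^\infty\alpha^t\Delta_t\leq\sqrt{\frac{2}{1-\alpha^2}}\;\sum_a\sqrt{\Prob(\tilde A=a)}.
\]
\end{thm}

\begin{proof}
Let $\Phi_t=\E\sum_a\sqrt{p_{t,a}}$. The sum over arms in the statement is $\Phi_0$, which we may assume is finite. Expanding the square in $h_{t,a}$ gives
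\begin{equation}\label{eq:expand}
h_{t,a}=2\sqrt{p_{t,a}}\,\big(\sqrt{p_{t,a}}-\E_t\sqrt{p_{t+1,a}}\big).
\end{equation}
The factor in parentheses is nonnegative by Jensen's inequality, so $\Phi_t$ is nonincreasing. Apply \eqref{eq:decomp} and Lemma \ref{lem:step}, and then apply Cauchy--Schwarz for $\E\sum_a$ to the two factors in \eqref{eq:expand}:
\begin{equation}\label{eq:telescope}
\Delta_t^2\leq\Big(\E\sum_a\sqrt{h_{t,a}}\Big)^2\leq2\Phi_t(\Phi_t-\Phi_{t+1})\leq2\Phi_0(\Phi_t-\Phi_{t+1}).
\end{equation}
Hence $\sum_t\Delta_t^2\leq2\Phi_0^2$. The claim follows from Cauchy--Schwarz and $\sum_t\alpha^{2t}=1/(1-\alpha^2)$.
\end{proof}

\section{Application to the Infinite-Armed Bandit.}

We now return to Example \ref{ex:main}, where the target is geometric: $\Prob(\tilde A=a)=\delta(1-\delta)^{a-1}$. The following theorem is proved in Section \ref{sec:proof}.

\begin{thm}\label{thm:main}
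In Example \ref{ex:main}, for every $\alpha\in[0,1)$ and with $L=\log\frac1{1-\alpha^2}$,
\[
I(\tilde A;\theta)\leq1+\log(1/\delta),\qquad\quad\Gamma(\tilde A,\sts)\leq\frac{3+L}{\delta},
\]
and
\[
\sregret(\alpha,\sts,D)\leq\min\left\{\sqrt{\frac{8}{\delta(1-\alpha^2)}},\ \frac1{1-\alpha}\right\}.
\]
\end{thm}

This implies \eqref{eq:rv1}--\eqref{eq:rv3} for all values of the parameters. For \eqref{eq:rv1} and \eqref{eq:rv2} the comparison is immediate. For \eqref{eq:rv3}, the inequalities $L\geq0$ and $\log(1/\delta)\geq1-\delta$ give
\[
\delta\big(6+(4+2L)/\delta\big)\big(1+\log(1/\delta)\big)\geq(6\delta+4)(2-\delta)=8+\delta(8-6\delta)\geq8.
\]

The regret bound is sharp up to a constant. For all $\alpha\in(0,1)$, $\delta\in(0,1/2)$ and $D\in(0,1/4)$, Theorem 5 of \cite{RV22} provides an instance on which every policy has satisficing regret at least
\[
\frac1{32}\min\left\{\sqrt{\frac{1}{2\delta(1-\alpha)}},\ \frac1{1-\alpha}\right\}.
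\]
The upper bound in Theorem \ref{thm:main} is at most $128$ times this quantity.

\section{Proof of the Infinite-Armed Bandit Result}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The three bounds are proved independently of one another.

\medskip\noindent{\bf Step 1: Regret.}
Since $\theta_{\tilde A}\geq R^*-D$, satisficing regret is at most $\sum_t\alpha^t\Delta_t$. Now apply Theorem \ref{thm:general} with
\[
\sum_a\sqrt{\Prob(\tilde A=a)}=\frac{\sqrt\delta}{1-\sqrt{1-\delta}}=\frac{1+\sqrt{1-\delta}}{\sqrt\delta}\leq\frac2{\sqrt\delta}.
\]
The bound $1/(1-\alpha)$ holds because $R^*-D-R_t\leq1$.

\medskip\noindent{\bf Step 2: Mutual information.}
As $\theta$ determines $\tilde A$, the mutual information equals the entropy of $\tilde A$. This is zero if $\delta=1$. Otherwise, by $\log x\leq x-1$, it is
\[
\log\frac1\delta+\frac{1-\delta}{\delta}\log\frac1{1-\delta}\leq\log\frac1\delta+1.
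\]

\medskip\noindent{\bf Step 3: Information ratio.}
The inequality $x\log(x/y)\geq2x-2\sqrt{xy}$ is another instance of $\log u\leq u-1$. Together with $\sum_ap_{t+1,a}=\sum_ap_{t,a}=1$ and Lemma \ref{lem:step}, it gives
\begin{equation}\label{eq:info}
I(\tilde A;(A_t,R_t)\mid\hist)=\E\sum_ap_{t+1,a}\log\frac{p_{t+1,a}}{p_{t,a}}\geq\E\sum_ah_{t,a}\geq\E\sum_ac_{t,a}^2.
\end{equation}

Let $M_t=\max\{A_0,\ldots,A_{t-1}\}$, with $M_0=0$. The history involves only the arms $1,\ldots,M_t$. So under $\Prob_t$, the means $\theta_a$ with $a>M_t$ are still iid with their prior law, and are independent of the others. For these arms,
\[
c_{t,a}=\Prob_t(\tilde A>M_t)\,(1-\delta)^{a-M_t-1}\,\kappa,
\]
where $\kappa$ is the prior covariance of $\one\{\theta_1\geq R^*-D\}$ and $\theta_1$. This sequence is geometric with ratio $1-\delta$, so $(\sum_{a>M_t}c_{t,a})^2=(2/\delta-1)\sum_{a>M_t}c_{t,a}^2$. By Cauchy--Schwarz,
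\[
\Big|\sum_ac_{t,a}\Big|\leq\sqrt{M_t\sum_{a\leq M_t}c_{t,a}^2}+\sqrt{\Big(\frac2\delta-1\Big)\sum_{a>M_t}c_{t,a}^2}\leq\sqrt{\Big(M_t+\frac2\delta-1\Big)\sum_ac_{t,a}^2}.
\]
Take expectations and apply Cauchy--Schwarz once more. By \eqref{eq:decomp} and \eqref{eq:info},
\begin{equation}\label{eq:ratio}
\Delta_t^2\leq\big(\E[M_t]+2/\delta-1\big)\,I(\tilde A;(A_t,R_t)\mid\hist).
\end{equation}

Each action has the same marginal law as $\tilde A$, since $\Prob(A_s=a)=\E[p_{s,a}]=\Prob(\tilde A=a)$. Take $k=\lceil L/\delta\rceil$, so that $(1-\delta)^k\leq e^{-L}=1-\alpha^2$. Then
\begin{equation}\label{eq:max}
\E[M_t]\leq k+\sum_{s<t}\E\big[(A_s-k)^+\big]\leq k+\frac{t(1-\delta)^k}{\delta}\leq1+\frac{L+t(1-\alpha^2)}{\delta}.
\end{equation}
The weights $(1-\alpha^2)\alpha^{2t}$ sum to one, and the mean of $t$ under them is $\alpha^2/(1-\alpha^2)$. So \eqref{eq:ratio} and \eqref{eq:max} give $\Gamma(\tilde A,\sts)\leq(2+L+\alpha^2)/\delta\leq(3+L)/\delta$.
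\end{proof}

\section{Closing Remarks}

The regret bound for STS uses the prior only through the law of the target. In particular, Theorem \ref{thm:general} applies unchanged when the arms are dependent, as long as $\sum_a\sqrt{\Prob(\tilde A=a)}$ is finite. The structure of the posterior enters the proof of Theorem \ref{thm:main} only in the bound on the information ratio. That bound still contains the term $L$, and we do not know whether it can be removed.

\appendix

\section{Opening the Arms in Order.}\label{app:seq}

The implementation of STS described in \cite{RV22} samples a mean for each tested arm and plays the first arm whose sample is satisfactory. If there is none, it opens a new arm. With arms opened in the order $1,2,\ldots$, this amounts to drawing $\hat A_t$ from the posterior of $\tilde A$ and playing $A_t=\min\{\hat A_t,N\}$, where $N=M_t+1$. We check that Theorem \ref{thm:main} holds for this policy with the same constants.

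All arms $a\geq N$ have the same posterior mean, so \eqref{eq:decomp} still holds. The geometric formula in Step 3 gives $\sum_{a\geq N}c_{t,a}=c_{t,N}/\delta$. An arm $a<N$ is played with probability $p_{t,a}$, and arm $N$ with probability $p_{t,N}/\delta$. Thus \eqref{eq:step} gives $c_{t,a}^2\leq h_{t,a}$ for $a<N$, and $c_{t,N}^2\leq\delta h_{t,N}$. It follows that
\[
|\Delta_t|\leq\E\sum_a\sqrt{w_ah_{t,a}},\qquad\text{where } w_a=\one\{a<N\}+\frac{\one\{a=N\}}{\delta}.
\]
These weights satisfy
\[
\sum_aw_a\sqrt{p_{t,a}}\leq\sum_a\sqrt{p_{t,a}}\qquad\text{and}\qquad\sum_aw_a=M_t+\frac1\delta\leq M_t+\frac2\delta-1.
\]
The first inequality holds because $\sum_{a\geq N}\sqrt{p_{t,a}}=\sqrt{p_{t,N}}/(1-\sqrt{1-\delta})\geq\sqrt{p_{t,N}}/\delta$.

By Cauchy--Schwarz, the first inequality and \eqref{eq:expand} give $\Delta_t^2\leq2\Phi_t(\Phi_t-\Phi_{t+1})$, as in \eqref{eq:telescope}. Likewise, the second inequality and the bound $I(\tilde A;(A_t,R_t)\mid\hist)\geq\E\sum_ah_{t,a}$ from \eqref{eq:info}, which is valid for any policy, give \eqref{eq:ratio}. Finally, \eqref{eq:max} holds because $A_s\leq\hat A_s$ and $\hat A_s$ has the law of $\tilde A$. The rest of the proof is unchanged.

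\end{document}
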